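\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{\operatorname{TV}}

\title{Test for a Mean Vector with Limited Independence\\ among Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests for a high-dimensional mean are often studied under a factor model that imitates independence up to the fourth order. We ask how much independence is needed to detect all the alternatives that normal data can detect. Consider $n$ observations whose $d$ coordinates are $s$-wise independent with variances at most one. If $ns/\sqrt d\to\infty$ and $(\log d)^2=o(n)$, every set of alternatives that can be detected consistently from $(1-\eta)n$ normal observations with identity covariance, for a fixed $\eta>0$, remains detectable. If $s=O(d^\beta)$ with $\beta<1/2$, and $d\ge n^\gamma$ with $\gamma>6/(1-2\beta)$, then for some sets of alternatives a power of $d$ is lost in sample size. This happens even when any $s$ coordinates are exactly independent and normal. For $\gamma>12/(1-2\beta)$ there is a set that one normal observation detects, while every test based on the $n$ observations has asymptotically trivial worst-case power. In particular, the factor model is strictly harder than the model with independent coordinates once $d\ge n^\gamma$ with $\gamma>6$ and $(\log d)^2=o(n)$.

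\medskip\noindent
\textit{Key words and phrases:} High-dimensional mean, limited independence, minimax power, test.
\end{abstract}

\section{Introduction}\label{intro}

Let $X_1,\ldots,X_n$ be independent copies of a random vector in $\R^d$ with mean $\mu$ and covariance matrix $\Sigma$. We consider testing $H_0:\mu=\mu_0$, and take $\mu_0=0$ throughout. When $d>n$, the usual substitute for Hotelling's statistic is
\[
F_n=\frac1{n(n-1)}\sum_{i\ne j}X_i^TX_j,
\]
which goes back to \citet{BS96} and \citet{CQ10}. If $\Sigma$ has bounded eigenvalues, it detects all means with $n\|\mu\|^2/\sqrt d\to\infty$. Weaker signals can be detected only by using some knowledge of the alternative.

\citet{PQW14} brought in such knowledge by adding a linear equation $E(c^TX_1)=0$ to a quadratic one and applying empirical likelihood to the pair. They obtained a chi-square limit, with no restriction on $d$, under the factor model of \citet{BS96}.

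\medskip\noindent
\textit{Model} B. $X_i=\Gamma Z_i+\mu$, where the $Z_i$ are i.i.d.\ with mean zero and identity covariance, each coordinate of $Z_i$ has fourth moment $3+\Delta$, and the mixed moments of order four factor as they would for independent coordinates.

\medskip\noindent
They left open how to find a good functional $c$. Later authors have chosen $c$ from one part of the sample and tested on the other part \citep{LYL22,KR24}, or have added a screening statistic to a quadratic one \citep{FLY15}. The benchmark for all such methods is the normal model, whose detection boundaries are known for many sets of alternatives; see \citet{IS03}.

There are reasons to expect that little is lost in passing from normal data to Model B. Independence of bounded order among normal variables already determines, approximately, the distribution of any polynomial statistic of fixed degree \citep{DKN10,Kane11}. In the related problem of estimating a mean in a general norm \citep{LM19,DL22}, a loss relative to normal data is known to occur: \citet{ACHLZ26} determined it for the $\ell_p$ norms. That loss, however, is caused by heavy tails, and it appears only when $n$ is at most of order $\log d$.

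The question of this paper is how much independence among the coordinates is needed for a sample to be as good as a normal one against \emph{every} set of alternatives. We show that the order of independence must be $\sqrt d$, up to a factor $n^3$ and an arbitrarily small power of $d$. When $(\log d)^2=o(n)$ and the variances are at most one, any order $s$ with $ns/\sqrt d\to\infty$ is enough. Our main result is the converse. For $s$ somewhat below $\sqrt d/n^3$ there are sets of alternatives for which $n$ observations are worth fewer than about
\[
n^2(s/\sqrt d)^{1/3}
\]
normal ones. In the distributions that we construct, any $s$ coordinates of $X_1-\mu$ are exactly independent and standard normal, under both hypotheses. They therefore have the normal moments up to an order that may be a power of $d$. The loss appears in polynomial dimension, and for fixed $s$ it appears beyond $d=n^6$ however large $s$ is. One consequence is that, under Model B, the problem of finding $c$ can be unsolvable for a set of alternatives on which it is solved by a single normal observation.

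Section~\ref{main} describes the test, the least favorable distributions and the main results. Section~\ref{comp} compares three tests under the normal model and under Model B. The proofs are collected in Section~\ref{proof}.

\section{Methodology}\label{main}

For $2\le s\le d$, let $\cI_s$ be the class of distributions on $\R^d$ under which any $s$ coordinates are independent and every coordinate has variance at most one. Let $\cN_s\subset\cI_s$ be the class under which any $s$ coordinates of $X_1-\mu$ are independent $N(0,1)$ variables. Thus $\cI_d$ is the model with independent coordinates, and for $s\ge4$ every member of $\cN_s$ satisfies Model B with $\Gamma=I_d$ and $\Delta=0$.

For a set of alternatives $A\subset\R^d\setminus\{0\}$ and a class $\mathcal P$, define
\[
R_n(A,\mathcal P)=\inf_\psi\Bigl\{\sup_{P\in\mathcal P:\,\mu=0}E_P\psi+\sup_{P\in\mathcal P:\,\mu\in A}E_P(1-\psi)\Bigr\},
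\]
where $\psi$ runs over all randomized tests based on $X_1,\ldots,X_n$. If this risk tends to one, no test does asymptotically better than guessing. For real $k>0$, let $R_k^*(A)$ be the same risk for a single observation $Y\sim N(\mu,k^{-1}I_d)$. It is nonincreasing in $k$, and for integer $k$ it is the risk for $k$ observations from $N(\mu,I_d)$. In asymptotic statements $n,d,s,k$ and $A$ may all vary together.

First we turn a normal-theory test into a test for $\cI_s$. Let $\psi^*(Y)$ be any test and let $\pi(\theta)$ be its power when $Y\sim N(\theta,k^{-1}I_d)$. Assign the $d$ coordinates independently and uniformly to $J=\lfloor s/2\rfloor$ blocks. Write $x^{(j)}$ for the vector $x$ with its coordinates outside block $j$ set to zero. Fix $\eta\in(0,1)$, put $N=(1-\eta)n$, and draw independent Poisson variables $N_1,\ldots,N_J$ with mean $N$. Define
\begin{equation}\label{Sn}
S_n=\prod_{j=1}^J\prod_{i=1}^{N_j}\bigl\{1+N^{-1}(X_i^{(j)})^T\nabla_\theta\bigr\}\,\pi(\theta)\Big|_{\theta=0}.
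\end{equation}
Like $F_n$, this statistic estimates powers of $\mu$ by products of different pieces of the sample. That device is familiar in the estimation of smooth functionals \citep{KL23}, and the product in (\ref{Sn}) is a Poisson chaos expansion \citep{LP18}.

Put $G=\lceil8\log(dn)\rceil$ and $e_n=(8G/n)^{1/2}$. Let $\hat\mu_l$ be the median of the means of the $l$th coordinate over $G$ disjoint groups of $\lfloor n/G\rfloor$ observations \citep{NY83}. Given $\omega\to\infty$, we reject $H_0$ when at least one of the following events occurs:
\begin{equation}\label{test}
F_n>\omega\sqrt d/n;\qquad \max_l|\hat\mu_l|>e_n;\qquad \max_jN_j\le n\ \text{ and }\ S_n>1/2.
\end{equation}

\begin{theorem}\label{thm1}
Assume that $n\to\infty$, $2\le s\le d$, $(\log d)^2=o(n)$,
\[
\limsup k/n<1\qquad\text{and}\qquad k=o\bigl(n^2s/\sqrt d\bigr).
\]
Then, uniformly in $A$,
\[
R_n(A,\cI_s)\le4R_k^*(A)+o(1).
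\]
\end{theorem}

Next we show that the ratio $s/\sqrt d$ also governs what is impossible.

\begin{theorem}\label{thm2}
Fix $\varepsilon>0$. Let $d\to\infty$, let $n\ge1$ and $s\ge2$ depend on $d$ in any way, and put
\begin{equation}\label{kdef}
k=n^2\bigl(s/\sqrt d\bigr)^{1/3}s^\varepsilon(\log d)^3.
\end{equation}
Assume that $k\le n$. Then there are finite sets $A$ such that
\[
R_k^*(A)\to0\qquad\text{and}\qquad R_n(A,\cN_s)\to1.
\]
The first limit is attained by a test based on $\max_{c\in A}c^TY/\|c\|$. For large $d$, every $\mu\in A$ satisfies $\|\mu\|^2\ge\sqrt d/\{n(\log d)^3\}$.
\end{theorem}

\begin{corollary}\label{cor1}
Let $n\to\infty$ and $2\le s\le d$.
\begin{enumerate}
\item[\rm(i)] Assume $ns/\sqrt d\to\infty$ and $(\log d)^2=o(n)$. If $R^*_{(1-\eta)n}(A)\to0$ for a fixed $\eta\in(0,1)$, then $R_n(A,\cI_s)\to0$.
\item[\rm(ii)] Assume $s=O(d^\beta)$ and $d\ge n^\gamma$, where $0\le\beta<1/2$ and $\gamma>6/(1-2\beta)$. Then there are $\delta>0$ and sets $A$ with $R^*_{nd^{-\delta}}(A)\to0$ and $R_n(A,\cN_s)\to1$.
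\item[\rm(iii)] If $\gamma>12/(1-2\beta)$ in {\rm(ii)}, the sets can be chosen so that also $R_1^*(A)\to0$.
\end{enumerate}
\end{corollary}

We now describe the distributions behind Theorem~\ref{thm2}. Fix an integer $u\ge11$ with $7/(u-7)\le\varepsilon$. Take a prime $q$ between $n\sqrt d\log d$ and $2n\sqrt d\log d$, and set
\begin{equation}\label{par}
g=\lceil s^{1/(u-7)}\rceil,\qquad t=2ug,\qquad b=\lfloor d/q\rfloor,\qquad D=\bigl\lceil\{nb/(s-1)\}^{1/3}\bigr\rceil.
\end{equation}
Let $\F$ be the field with $q$ elements, and let $\cR_e$ be the space of polynomials over $\F$ in $\tau=(\tau_1,\ldots,\tau_u)$ of total degree at most $e$. Lemma~\ref{lem2} below provides a set $T\subset\F^u$ of $b(q-1)/2$ points with two properties. A uniformly chosen $\xi\in\cR_t$ has $s$-wise independent uniform values on $T$. Also, the restriction of $\cR_{5Dt}$ to $T$ has dimension at most
\[
H=(t+1)^{u-2}(5Dt+1)^2.
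\]
We index $|T|$ of the coordinates by $T$. The remaining ones are independent $N(0,1)$ variables under all our distributions, and we ignore them.

Let $\mathcal V$ be the space of polynomials in $(\tau,x)\in\F^u\times\F$ of degree at most $3Dt$ in $\tau$ and at most $2D$ in $x$. The unknown parameter is a vector $f\in\mathcal V^4$ of four such polynomials. Given a table of signs $\sigma:T\times\F\times\F^4\to\{-1,1\}$, define
\[
m_\tau(f)=\frac1q\sum_{x\in\F}\sigma\bigl(\tau,x,f(\tau,x)\bigr),\qquad\tau\in T.
\]
Let $\phi$ be the standard normal density. Put $B=4\sqrt{\log d}$, $\kappa=1/(8B)$ and $\rho(z)=\kappa zI(|z|\le B)$. For $\varsigma=\pm1$, $|m|\le1$ and $|a|\le\kappa$, set
\begin{equation}\label{dens}
p_{\varsigma,m,a}(z)=\phi(z-a)+(\varsigma-m)\rho(z)\phi(z).
\end{equation}
By Lemma~\ref{lem4} this is a probability density.

To generate one observation, draw $\xi$ uniformly from $\cR_t$ and compute the signs
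\[
\varsigma_\tau=\sigma\bigl(\tau,\xi(\tau),f(\tau,\xi(\tau))\bigr),\qquad\tau\in T.
\]
Then draw the coordinates independently, the one at $\tau$ from $p_{\varsigma_\tau,m_\tau(f),a_\tau}$. The choice $a_\tau=0$ defines a distribution $P_f^0$, and the choice $a_\tau=\kappa m_\tau(f)$ defines $P_f^1$.

The signs $\varsigma_\tau$ are $s$-wise independent with means $m_\tau(f)$, so the second term of (\ref{dens}) averages to zero. Hence both distributions belong to $\cN_s$. The mean of $P_f^0$ is zero, and the mean of $P_f^1$ is $\mu_f=(\kappa m_\tau(f))_{\tau\in T}$.

The idea is the following. Up to a negligible error, an observation from $P_f^1$ depends on $f$ only through the four polynomials $f(\tau,\xi(\tau))$ restricted to $T$. These are described by $4H$ field elements. A normal observation with the same mean can carry information of order $\|\mu_f\|^2$, which is much larger. A random list of about $q^{4nH}$ values of $f$ is therefore short enough to be searched with normal data, yet $n$ of our observations cannot tell it from the whole of $\mathcal V^4$. When $f$ ranges over the whole of $\mathcal V^4$, in turn, the removal of the mean in $P_f^0$ goes unnoticed.

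\begin{remark}
Several ingredients are borrowed. Polynomials were used to produce $s$-wise independent variables by \citet{Jof74}. Restricting a polynomial to a random curve of low degree is the standard way to correct Reed--Muller codes locally; see \citet{Yek12}. The random list is the soft covering argument of \citet{Wyn75}. Lemma~\ref{lem2} follows the random algebraic method of \citet{Buk15}, and bounds closures by counting standard monomials as in \citet{NW15}.
\end{remark}

\begin{remark}\label{rem2}
When $s=2$ there is only one block, and the proof of Theorem~\ref{thm1} uses nothing but $\Sigma\le I_d$. Thus Model B with $\Sigma\le I_d$ causes no first-order loss in the sample size needed for consistency when $d=o(n^2)$. By Corollary~\ref{cor1}(ii) with $s=4$, it causes a polynomial loss when $d\ge n^\gamma$ and $\gamma>6$. Independent coordinates cause no first-order loss as long as $(\log d)^2=o(n)$. We do not know where the loss begins between $n^2$ and $n^6$.
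\end{remark}

\begin{remark}
The exponent $1/2$ of $d$ in Corollary~\ref{cor1} is sharp, but the power of $n$ is not determined. Roughly, $s\gg\sqrt d/n$ is sufficient and $s\ll\sqrt d/n^3$ is not. The exact size of the loss is also open, since $s/\sqrt d$ enters Theorem~\ref{thm1} to the power one and Theorem~\ref{thm2} to the power $1/3$. Theorem~\ref{thm2} is a worst-case statement. Its sets $A$ come from a probabilistic argument, and it does not say that any familiar set of alternatives suffers a loss. We make no claim that $S_n$ can be computed efficiently.
\end{remark}

\section{Comparison of Tests}\label{comp}

The dimensions in Theorem~\ref{thm2} are too large for simulation, so we compare tests analytically. Take $s=4$ and $d=n^{13}$. Then (\ref{kdef}) is of order $n^{-1/6}(\log n)^3$. Let $A$ be the set given by the theorem, and consider two models with $\mu\in A\cup\{0\}$.

\medskip\noindent
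\textit{Model} 1: $X_i\sim N(\mu,I_d)$.

\noindent
\textit{Model} 2: $X_i$ has a distribution in $\cN_4$ with mean $\mu$.

\medskip\noindent
Both are cases of Model B with $\Gamma=I_d$ and $\Delta=0$, and they have the same moments up to order four.

The statistic $F_n$ has the same mean and variance in the two models. In both it gives a consistent test once the elements of $A$ are multiplied by $(\log d)^2$.

If the functional $c=\mu$ is known, then $\sqrt n\,c^T\bar X_n/\|c\|$ has variance one, and its mean $\sqrt n\|\mu\|$ tends to infinity. This gives a consistent test in both models.

Suppose now that $c$ must be chosen from the data. In Model 1, let $\hat c$ maximize $c^TX_1/\|c\|$ over $A$. The proof of Theorem~\ref{thm2} shows that $\log|A|=o(\min_{\mu\in A}\|\mu\|^2)$ here. Therefore
\[
\frac{\hat c^T\mu}{\|\hat c\|}\ge\|\mu\|-2\max_{c\in A}\frac{|c^T(X_1-\mu)|}{\|c\|}=\|\mu\|\{1+o_p(1)\},
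\]
so one observation yields an asymptotically optimal functional. In Model 2, no rule based on $n/2$ observations can even achieve $\sqrt n\,\hat c^T\mu/\|\hat c\|\to\infty$ in probability, uniformly over the alternatives. Otherwise the other half of the sample would give a consistent test, contrary to Theorem~\ref{thm2}.

In conclusion, Model B is enough to calibrate a test in every dimension, but it does not guarantee that a useful linear functional can be learned whenever normal data would reveal one.

\section{Proofs}\label{proof}

We write $\|\cdot\|$ for the Euclidean norm and $\TV$ for total variation distance. Let $\mathcal L$ be a space of polynomials over $\F$. The $\mathcal L$-rank of a set of points $S$ is the dimension of the restriction of $\mathcal L$ to $S$. The set is $\mathcal L$-independent if its rank is $|S|$, that is, if every function on $S$ can be interpolated.

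\begin{lemma}\label{lem1}
Let $\Pi$ be a Poisson point process on $\R^d$ whose intensity $\nu$ is finite and satisfies $\int x\,d\nu=\mu$ and $\Omega:=\int xx^T\,d\nu\le k^{-1}I_d$. Let $h$ be bounded and measurable, let $Z\sim N(0,k^{-1}I_d)$, and put
\[
S(h)=\prod_{x\in\Pi}(1+x^T\nabla_\theta)\,Eh(\theta+Z)\Big|_{\theta=0}.
\]
Then $E|S(h)|^2\le E|h(\mu+Z)|^2$.
\end{lemma}

\begin{proof}
First let $h(y)=\sum_\lambda c_\lambda e^{i\lambda^Ty}$ be a finite sum. Then
\[
S(h)=\sum_\lambda c_\lambda e^{-\|\lambda\|^2/(2k)}\prod_{x\in\Pi}(1+i\lambda^Tx).
\]
Put $a_\lambda=c_\lambda\exp\{i\lambda^T\mu-\|\lambda\|^2/(2k)\}$. Conditioning on the number of points gives $E\prod_{x\in\Pi}v(x)=\exp\int(v-1)\,d\nu$ for every $\nu$-integrable $v$. Hence
\[
E|S(h)|^2=\sum_{\lambda,\lambda'}a_\lambda\bar a_{\lambda'}e^{\lambda^T\Omega\lambda'},
\qquad\text{while}\qquad
E|h(\mu+Z)|^2=\sum_{\lambda,\lambda'}a_\lambda\bar a_{\lambda'}e^{\lambda^T\lambda'/k}.
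\]
The difference of the two kernels is
\[
e^{\lambda^T\Omega\lambda'}\bigl\{e^{\lambda^T(k^{-1}I_d-\Omega)\lambda'}-1\bigr\}.
\]
It is positive semidefinite by the Schur product theorem, which proves the inequality for such $h$.

A general $h$ is an almost everywhere limit of uniformly bounded trigonometric polynomials $h_j$. By dominated convergence, every derivative of $Eh_j(\theta+Z)$ at zero converges to that of $Eh(\theta+Z)$. So $S(h_j)\to S(h)$ almost surely, and Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem2}
Let $u\ge11$ and $g\ge2$ be integers and let $t=2ug$. Let $q$ be a prime with $q^2\ge2^ug^8$, and let $1\le b\le q/2$ be an integer. There is a set $T\subset\F^u$ with $|T|=b(q-1)/2$ such that
\begin{enumerate}
\item[\rm(a)] every subset of $T$ with at most $g^{u-7}$ points is $\cR_t$-independent;
\item[\rm(b)] for every $L$, the $\cR_L$-rank of $T$ is at most $(t+1)^{u-2}(L+1)^2$;
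\item[\rm(c)] the coordinate $\tau_1$ takes each value at most $b$ times on $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e=ug=t/2$. We first show that every $U\subset\F^u$ satisfies
\begin{equation}\label{foot}
|U|\le q^{u-6}\quad\text{if the $\cR_e$-rank of $U$ is less than }g^{u-7}.
\end{equation}
Fix a monomial order. Call a monomial standard if its restriction to $U$ is not a linear combination of restrictions of smaller monomials. The standard monomials form a basis of the functions on $U$. Their exponents are less than $q$, and their divisors are standard.

If a standard monomial had $u-7$ exponents equal to $g-1$ or more, it would have $g^{u-7}$ divisors of degree at most $e$. The rank assumption excludes this. So every standard monomial has at least eight exponents less than $g$, and $|U|\le2^ug^8q^{u-8}\le q^{u-6}$.

Next we count circuits, by which we mean minimal subsets of $\F^u$ that are not $\cR_t$-independent. Products of linear forms show that any $t+1$ points are independent, so a circuit has at least $t+2$ points.

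Let $S$ be a circuit of size $w\le g^{u-7}$. There are weights $\lambda_\tau$, all nonzero, with $\sum_{\tau\in S}\lambda_\tau h(\tau)=0$ for every $h\in\cR_t$. The restriction of $\cR_e$ to $S$ is then orthogonal to itself under the nondegenerate form $\sum_{\tau\in S}\lambda_\tau h(\tau)h'(\tau)$. Hence it has dimension at most $w/2$.

Choose $S_0\subset S$ with $\lfloor w/2\rfloor$ points and the same $\cR_e$-rank as $S$. Then $S$ lies in the set $U$ of common zeros of the polynomials in $\cR_e$ that vanish on $S_0$. This set is determined by $S_0$ and has the same rank, so $|U|\le q^{u-6}$ by (\ref{foot}). The number of circuits of size $w$ is therefore at most
\[
q^{u\lfloor w/2\rfloor}q^{(u-6)\lceil w/2\rceil}\le q^{(u-3)w}.
\]

Now draw $h_3,\ldots,h_u$ independently and uniformly from $\cR_t$, and put
\[
T_0=\{\tau\in\F^u:\tau_i^{t+1}=h_i(\tau)\text{ for }3\le i\le u\}.
\]
A circuit of size $w$ has $\cR_t$-rank $w-1$, so it lies in $T_0$ with probability at most $q^{-(u-2)(w-1)}$. The probability that $T_0$ contains a circuit of size at most $g^{u-7}$ is thus at most
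\[
\sum_{w\ge t+2}q^{u-2-w}\le1/4.
\]

The events $\{\tau\in T_0\}$ are pairwise independent and have probability $q^{2-u}$. For each $a\in\F$, the number of points of $T_0$ with $\tau_1=a$ therefore has mean $q$ and variance at most $q$. It is below $q/2$ with probability at most $4/q$. By Markov's inequality, the probability that this happens for more than $q/2$ values of $a$ is at most $8/q\le1/4$.

Fix a realization of $T_0$ that avoids both exceptional events. Form $T$ by taking $b$ points of $T_0$ for each of $(q-1)/2$ values of $\tau_1$. Then (a) and (c) hold.

On $T_0$, replacing $\tau_i^{t+1}$ by $h_i$ lowers the degree of a monomial. So every element of $\cR_L$ agrees on $T_0$ with one in which the exponents of $\tau_3,\ldots,\tau_u$ are at most $t$. This gives (b).
\end{proof}

In Lemmas~\ref{lem3}--\ref{lem5} we use the assumptions of Theorem~\ref{thm2} and the parameters (\ref{par}), and we take $d$ large. The condition $k\le n$ implies $\sqrt d\ge sn^3(\log d)^9$. It follows that
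\begin{equation}\label{ord}
b\asymp\frac{\sqrt d}{n\log d},\qquad D\asymp\Bigl(\frac{\sqrt d}{s\log d}\Bigr)^{1/3},\qquad n\le D\le q,\qquad\frac{n^2d}{q^2}\le\frac1{(\log d)^2}.
\end{equation}
Moreover $1\le b\le q/2$. Since $g\le2s^{1/4}$, we also have $2^ug^8\le2^{u+8}s^2\le q^2$. Thus Lemma~\ref{lem2} applies, and $g^{u-7}\ge s$. We fix the set $T$ that it gives.

Let $\mathcal W$ be the space of polynomials in $(\tau,x)$ of degree at most $2Dt$ in $\tau$ and at most $D$ in $x$.

\begin{lemma}\label{lem3}
Every $S\subset T\times\F$ has $\mathcal W$-rank at least $n|S|/q^2$.
\end{lemma}

\begin{proof}
Put $w=D(s-1)$. Any $w$ or fewer points of $T$ are $\cR_{Dt}$-independent. Indeed, fix one of the points and divide the others into $D$ groups of size at most $s-1$. By Lemma~\ref{lem2}(a), for each group some element of $\cR_t$ vanishes on the group and equals one at the fixed point. The product of these $D$ polynomials separates the fixed point from all the others.

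By averaging, there are sets $U_1,U_2\subset\F$ of size $D$ such that at least $(D/q)^2|S|$ points of $S$ have $\tau_1\in U_1$ and $x\in U_2$. Divide these points into cells according to the value of $(\tau_1,x)$. By Lemma~\ref{lem2}(c), a cell has at most $b$ points. From each cell keep $w$ points, or all of them if there are fewer.

The points kept are $\mathcal W$-independent. Lagrange polynomials of degree $D-1$ in $\tau_1$ and in $x$ isolate a cell, and an element of $\cR_{Dt}$ isolates a point within it. The number of points kept is at least
\[
\min(1,w/b)(D/q)^2|S|\ge n|S|/q^2,
\]
because $D^2\ge n$ and $D^2w=D^3(s-1)\ge nb$.
\end{proof}

\begin{lemma}\label{lem4}
The functions in {\rm(\ref{dens})} are probability densities. Write $p_\varsigma=p_{\varsigma,0,0}$. There is $v\in[0,1]$, depending only on $d$, such that for $\varsigma=\pm1$ and $|m|,|m'|\le1$,
\begin{align}
\int\frac{p_{\varsigma,m,0}\,p_{\varsigma,m',0}}{p_\varsigma}&=1+vmm',\label{nullid}\\
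\int\frac{(p_{\varsigma,m,\kappa m}-p_\varsigma)^2}{p_\varsigma}&\le3(m^4+d^{-4}).\label{altid}
\end{align}
\end{lemma}

\begin{proof}
The function $\rho$ is odd and $|\rho|\le1/8$. For $|z|\le B$ we have $\phi(z-a)/\phi(z)\ge1+az-a^2/2\ge3/4$, whereas $|(\varsigma-m)\rho(z)|\le1/4$. So (\ref{dens}) is nonnegative, and it integrates to one.

Since $p_{\varsigma,m,0}=p_\varsigma-m\rho\phi$, equation (\ref{nullid}) holds with $v=\int\rho^2\phi/(1+\varsigma\rho)$. By symmetry, $v$ does not depend on $\varsigma$.

For $a=\kappa m$,
\[
p_{\varsigma,m,a}(z)-p_\varsigma(z)=\phi(z)\bigl\{(e^{az-a^2/2}-1-az)+azI(|z|>B)\bigr\}.
\]
Under $\phi$, the first term in braces has second moment $e^{a^2}-1-a^2\le m^4$. By the Cauchy--Schwarz inequality, the second has second moment at most $3a^2e^{-B^2/4}\le d^{-4}$. As $p_\varsigma\ge7\phi/8$, we obtain (\ref{altid}).
\end{proof}

We compare laws of an enlarged sample. For a given $f$, let $\xi_i$ be the polynomial drawn for the $i$th observation, and let
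\[
V_i=\bigl(f(\tau,\xi_i(\tau))\bigr)_{\tau\in T}.
\]
Write $\boldsymbol\xi$, $\mathbf V$ and $\mathbf X$ for the collections over $i\le n$. For a given table $\sigma$, the signs $\varsigma_{i\tau}$ are functions of $(\boldsymbol\xi,\mathbf V)$.

Let $Q_0$ be the law of $(\boldsymbol\xi,\mathbf V,\mathbf X)$ when $f$ is uniform on $\mathcal V^4$ and the observations come from $P_f^0$. Let $Q_1$ be the same law, except that $X_{i\tau}$ is drawn from $p_{\varsigma_{i\tau}}$. From now on the entries of $\sigma$ are independent symmetric signs, and $E_\sigma$ denotes expectation over the table.

\begin{lemma}\label{lem5}
$E_\sigma\TV(Q_0,Q_1)\to0$.
\end{lemma}

\begin{proof}
The pair $(\boldsymbol\xi,\mathbf V)$ has the same law under $Q_0$ and $Q_1$. Given this pair, let $f$ and $f'$ be independent draws from the conditional law of the parameter. By (\ref{nullid}),
\begin{equation}\label{chi}
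\int\Bigl(\frac{dQ_0}{dQ_1}\Bigr)^2dQ_1=E\prod_{\tau\in T}\{1+vm_\tau(f)m_\tau(f')\}^n\le E\exp\Bigl\{nv\sum_{\tau\in T}m_\tau(f)m_\tau(f')\Bigr\}.
\end{equation}
The law of $(\boldsymbol\xi,f,f')$ does not involve $\sigma$, so we may average over $\sigma$ first.

Fix $f$, $f'$ and $\tau$, and write $m=m_\tau(f)$ and $m'=m_\tau(f')$. Let $n_\tau$ be the number of $x$ with $f(\tau,x)=f'(\tau,x)$. Then $E_\sigma mm'=n_\tau/q^2$.

Each of $m$ and $m'$ is an average of $q$ independent signs, so $E_\sigma e^{qm^2/4}\le\sqrt2$, and likewise for $m'$. The Cauchy--Schwarz inequality gives $E_\sigma e^{q|mm'|/4}\le\sqrt2$. Using $e^y\le1+y+y^2e^{|y|}$ and $nv\le n\le q/8$, we get
\[
E_\sigma e^{nvmm'}\le1+nn_\tau/q^2+Cn^2/q^2,
\]
where $C$ is an absolute constant.

Let $U$ be the set of $(\tau,x)\in T\times\F$ such that $f(\tau,x)=f'(\tau,x)$ and $x\ne\xi_i(\tau)$ for all $i$. Let $K$ be its $\mathcal W$-rank. Then $\sum_\tau n_\tau\le nd+|U|$, and $n|U|/q^2\le K$ by Lemma~\ref{lem3}. Different values of $\tau$ use independent parts of the table. Hence the $E_\sigma$-expectation of (\ref{chi}) is at most
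\begin{equation}\label{chi2}
\exp\{(C+1)n^2d/q^2\}\,Ee^K.
\end{equation}

It remains to bound $K$. Given $\boldsymbol\xi$, the difference $f-f'$ is uniform on $\mathcal K^4$, where
\[
\mathcal K=\{h\in\mathcal V:h(\tau,\xi_i(\tau))=0\text{ for all }\tau\in T\text{ and }i\le n\}.
\]
Since $n\le D$, this space contains $\prod_{i=1}^n\{x-\xi_i(\tau)\}\cdot\mathcal W$. So a $\mathcal W$-independent set of $j$ points that avoids the graphs $x=\xi_i(\tau)$ is also $\mathcal K$-independent. It lies in $U$ with probability $q^{-4j}$.

There are at most $(dq)^j\le q^{3j}$ such sets. Therefore $P(K\ge j)\le q^{-j}$, and
\[
Ee^K\le1+\sum_{j\ge1}(e/q)^j\to1.
\]
By (\ref{ord}), the bound (\ref{chi2}) tends to one. The expected chi-square divergence of $Q_0$ from $Q_1$ thus tends to zero, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Choose $\eta$ with $\limsup k/n<(1-\eta)^2$. Choose $\omega\to\infty$ so slowly that $\omega k\sqrt d/(n^2s)\to0$. We study the test (\ref{test}) for an arbitrary $\psi^*$. All the $o(1)$ terms below are uniform over $\cI_s$ and $\psi^*$.

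Since $\Sigma\le I_d$, we have $EF_n=\|\mu\|^2$ and
\[
\operatorname{Var}(F_n)=\frac{2\operatorname{tr}(\Sigma^2)}{n(n-1)}+\frac{4\mu^T\Sigma\mu}n\le\frac{4d}{n^2}+\frac{4\|\mu\|^2}n.
\]
By Chebyshev's inequality, the first event in (\ref{test}) has probability $o(1)$ if $\mu=0$. It has probability $1-o(1)$ if $\|\mu\|^2\ge2\omega\sqrt d/n$.

A group mean is within $e_n$ of $\mu_l$ with probability at least $3/4$. Hoeffding's inequality gives
\[
P\bigl(\max_l|\hat\mu_l-\mu_l|>e_n\bigr)\le de^{-G/8}\le1/n.
\]
So the second event has probability $o(1)$ if $\mu=0$, and $1-o(1)$ if $\max_l|\mu_l|>2e_n$.

It remains to study the third event when
\begin{equation}\label{small}
\|\mu\|^2\le2\omega\sqrt d/n\qquad\text{and}\qquad\max_l\mu_l^2\le a:=4e_n^2.
\end{equation}
This includes $\mu=0$. Over the random partition,
\[
E\exp(\|\mu^{(j)}\|^2/a)\le\exp\{2\|\mu\|^2/(Ja)\}.
\]
Hence, with probability at least $1-1/n$,
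\[
\max_j\|\mu^{(j)}\|^2\le2\|\mu\|^2/J+a\log(dn).
\]
We have $J\ge s/3$ and $a\log(dn)\to0$. On this event, for large $n$,
\begin{equation}\label{room}
\frac kN\Bigl(1+\max_j\|\mu^{(j)}\|^2\Bigr)\le1-\eta+o(1)\le1.
\end{equation}
Fix such a partition. Extend the sample to an infinite sequence, so that $S_n$ is always defined. The Poisson tail bound gives $P(\max_jN_j>n)\le de^{-c_\eta n}\to0$ for some $c_\eta>0$.

Suppose first that the coordinates are independent. The points $X_i^{(j)}/N$, for $i\le N_j$ and $j\le J$, then form a Poisson process. Its intensity has first moment $\mu$. Its second moment matrix is block diagonal, and is at most
\[
N^{-1}\Bigl(1+\max_j\|\mu^{(j)}\|^2\Bigr)I_d\le k^{-1}I_d
\]
by (\ref{room}). Applying Lemma~\ref{lem1} to $\psi^*$ and to $1-\psi^*$ gives
\begin{equation}\label{second}
ES_n^2\le\pi(\mu)\qquad\text{and}\qquad E(1-S_n)^2\le1-\pi(\mu).
\end{equation}

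Now let the distribution be any member of $\cI_s$. Given $N_1,\ldots,N_J$, the statistic $S_n$ is a polynomial. Each of its monomials contains at most one coordinate from each block of each observation. So each monomial of $S_n^2$ contains at most $2J\le s$ coordinates of any one observation, each to a power at most two. Its expectation is the same as for independent coordinates with the same marginals. Hence (\ref{second}) still holds.

By Markov's inequality, the test has size at most $4\pi(0)+o(1)$. Its type II error is at most $4\{1-\pi(\mu)\}+o(1)$ under (\ref{small}), and is $o(1)$ otherwise. Taking the infimum over $\psi^*$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Put $M=q^{4nH+1}$. Draw a list $f_1,\ldots,f_M$ independently and uniformly from $\mathcal V^4$, independently of $\sigma$. Define $Q_2$ in the same way as $Q_1$, but with $f$ chosen uniformly from the list. Let $Q_3$ be the law of $(\boldsymbol\xi,\mathbf V,\mathbf X)$ when $f$ is chosen uniformly from the list and the observations come from $P_f^1$. Below, $E$ averages over the table and the list.

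We first compare $Q_1$ with $Q_2$. The two laws agree on $\boldsymbol\xi$, and on $\mathbf X$ given $(\boldsymbol\xi,\mathbf V)$. The components of $f(\tau,\xi_i(\tau))$ belong to $\cR_{5Dt}$. By Lemma~\ref{lem2}(b), $\mathbf V$ takes at most $q^{4nH}$ values for each $\boldsymbol\xi$. Its conditional law under $Q_2$ is the empirical distribution of $M$ independent draws from its conditional law under $Q_1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{d12}
E\,\TV(Q_1,Q_2)\le(q^{4nH}/M)^{1/2}=q^{-1/2}.
\end{equation}

Next we compare $Q_2$ with $Q_3$. For fixed $f$, the variables $m_\tau(f)$, $\tau\in T$, are independent, with $E_\sigma m_\tau^2=1/q$ and $E_\sigma m_\tau^4\le3/q^2$. Given $f$ and $\boldsymbol\xi$, the $X_{i\tau}$ are independent under both laws. The Kullback--Leibler divergence is additive and is at most the chi-square divergence. So (\ref{altid}), Pinsker's inequality and convexity give
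\begin{equation}\label{d23}
E\,\TV(Q_2,Q_3)^2\le3nd\,(3q^{-2}+d^{-4})\to0.
\end{equation}

Put $r^2=\kappa^2|T|/(2q)$, and call $f$ good if $\|\mu_f\|\ge r$. Since $\operatorname{Var}_\sigma(m_\tau^2)\le2/q^2$, Chebyshev's inequality shows that the expected proportion of the list that is not good is at most $8/|T|$.

By this bound, Lemma~\ref{lem5}, (\ref{d12}) and (\ref{d23}), we can fix a table and a list for each $d$ such that $\TV(Q_0,Q_3)\to0$ and a proportion $1-o(1)$ of the list is good. Let
\[
A=\{\mu_{f_j}:1\le j\le M,\ f_j\text{ is good}\}.
\]
Under $Q_0$, the law of $\mathbf X$ is a mixture of $n$-fold products of members of $\cN_s$ with mean zero. Under $Q_3$, it is a mixture of $n$-fold products of members of $\cN_s$, with weight $1-o(1)$ on those whose mean lies in $A$. Therefore
\[
R_n(A,\cN_s)\ge1-\TV(Q_0,Q_3)-o(1)\to1.
\]

Finally, let $Y\sim N(\mu,k^{-1}I_d)$, and reject $H_0$ when $\max_{c\in A}c^TY/\|c\|>r/2$. The normal tail bound gives
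\[
R_k^*(A)\le(M+1)e^{-kr^2/8}.
\]
We have
\[
r^2\asymp b/\log d,\qquad b\asymp D^3s/n,\qquad H=O(g^uD^2)=O(s^{1+\varepsilon}D^2),\qquad\log q=O(\log d).
\]
Together with (\ref{ord}), these yield
\[
\frac{\log M}{r^2}=O\Bigl(\frac{n^2s^\varepsilon(\log d)^2}D\Bigr)=O\Bigl(n^2\bigl(s/\sqrt d\bigr)^{1/3}s^\varepsilon(\log d)^{7/3}\Bigr)=o(k).
\]
Hence $R_k^*(A)\to0$. The lower bound on $\|\mu\|^2$ follows from $r^2\asymp\sqrt d/\{n(\log d)^2\}$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Part (i) is Theorem~\ref{thm1} with $k=(1-\eta)n$. For the other parts, the value of $k$ in (\ref{kdef}) satisfies
\[
k/n=O\bigl(d^{1/\gamma-(1-2\beta)/6+\beta\varepsilon}(\log d)^3\bigr)
\qquad\text{and}\qquad
k=O\bigl(d^{2/\gamma-(1-2\beta)/6+\beta\varepsilon}(\log d)^3\bigr).
\]
For small $\varepsilon$, the first exponent is negative under the assumption of (ii), and the second is negative under that of (iii). The conclusions follow from Theorem~\ref{thm2} and the monotonicity of $R_k^*$ in $k$.
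\end{proof}

\begin{thebibliography}{99}

\bibitem[Aden-Ali et al.(2026)]{ACHLZ26}
Aden-Ali, I., Cherapanamjeri, Y., H{\o}gsgaard, M. M., Larsen, K. G. and Zhivotovskiy, N. (2026). Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.

\bibitem[Bai and Saranadasa(1996)]{BS96}
Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: By an example of a two sample problem. \textit{Statist. Sinica} \textbf{6} 311--329.

\bibitem[Bukh(2015)]{Buk15}
Bukh, B. (2015). Random algebraic construction of extremal graphs. \textit{Bull. Lond. Math. Soc.} \textbf{47} 939--945.

\bibitem[Chen and Qin(2010)]{CQ10}
Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \textit{Ann. Statist.} \textbf{38} 808--835.

\bibitem[Depersin and Lecu\'e(2022)]{DL22}
Depersin, J. and Lecu\'e, G. (2022). Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. \textit{Probab. Theory Related Fields} \textbf{183} 997--1025.

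\bibitem[Diakonikolas, Kane and Nelson(2010)]{DKN10}
Diakonikolas, I., Kane, D. M. and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. In \textit{Proc. 51st IEEE Symposium on Foundations of Computer Science} 11--20.

\bibitem[Fan, Liao and Yao(2015)]{FLY15}
Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \textit{Econometrica} \textbf{83} 1497--1541.

\bibitem[Ingster and Suslina(2003)]{IS03}
Ingster, Yu. I. and Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, New York.

\bibitem[Joffe(1974)]{Jof74}
Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \textit{Ann. Probab.} \textbf{2} 161--162.

\bibitem[Kane(2011)]{Kane11}
Kane, D. M. (2011). $k$-independent Gaussians fool polynomial threshold functions. In \textit{Proc. 26th IEEE Conference on Computational Complexity} 252--261.

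\bibitem[Kim and Ramdas(2024)]{KR24}
Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \textit{Bernoulli} \textbf{30} 683--711.

\bibitem[Koltchinskii and Li(2023)]{KL23}
Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

\bibitem[Last and Penrose(2018)]{LP18}
Last, G. and Penrose, M. (2018). \textit{Lectures on the Poisson Process}. Cambridge Univ. Press, Cambridge.

\bibitem[Liu, Yu and Li(2022)]{LYL22}
Liu, W., Yu, X. and Li, R. (2022). Multiple-splitting projection test for high-dimensional mean vectors. \textit{J. Mach. Learn. Res.} \textbf{23}. arXiv:2110.15480.

\bibitem[Lugosi and Mendelson(2019)]{LM19}
Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. \textit{Probab. Theory Related Fields} \textbf{175} 957--973.

\bibitem[Nemirovsky and Yudin(1983)]{NY83}
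Nemirovsky, A. S. and Yudin, D. B. (1983). \textit{Problem Complexity and Method Efficiency in Optimization}. Wiley, New York.

\bibitem[Nie and Wang(2015)]{NW15}
Nie, Z. and Wang, A. Y. (2015). Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. \textit{J. Combin. Theory Ser. A} \textbf{134} 196--220.

\bibitem[Peng, Qi and Wang(2014)]{PQW14}
Peng, L., Qi, Y. and Wang, F. (2014). Test for a mean vector with fixed or divergent dimension. \textit{Statist. Sci.} \textbf{29} 113--127.

\bibitem[Wyner(1975)]{Wyn75}
Wyner, A. D. (1975). The common information of two dependent random variables. \textit{IEEE Trans. Inform. Theory} \textbf{21} 163--179.

\bibitem[Yekhanin(2012)]{Yek12}
Yekhanin, S. (2012). Locally decodable codes. \textit{Found. Trends Theor. Comput. Sci.} \textbf{6} 139--255.

\end{thebibliography}

\end{document}
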